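# A LENGTH ESTIMATE FOR NEWTON'S METHOD AND THE INVERSE FUNCTION THEOREM IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Under Wang's Lipschitz conditions with an $L$ average, his convergence criterion for Newton's method and his sharp radius in the inverse function theorem are derived from one inequality: the residual is at most the majorizing function evaluated at the distance travelled. This argument uses no majorizing sequence and does not require $L$ to be monotone. For nondecreasing $L$, Wang's error bounds then follow from one Taylor estimate.

Let $f$ map a domain in a real or complex Banach space $\mathbf X$ into a Banach space $\mathbf Y$, and suppose that $f'(x_0)^{-1}$ exists. Wang [1] found a criterion, with error bounds, for Newton's method

$$x_{n+1}=x_n-f'(x_n)^{-1}f(x_n),\qquad n=0,1,\dots,\tag{0.1}$$

to converge to a solution of

$$f(x)=0.\tag{0.2}$$

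He also found the sharp radius of a ball on which the local inverse of $f$ exists. These results are Theorems 3.1 and 1.1 of [1], and they keep those numbers here.

We prove both by estimating the length of the polygon $x_0x_1x_2\cdots$. The tools are the Neumann series and integration along a segment. Section 2 compares the argument with earlier ones.

## 1. The ball on which the inverse function exists

Write $\mathrm B(x,r)$ for the open ball with center $x$ and radius $r$, and put $\rho(x)=\|x-x_0\|$. Throughout, $L$ is a positive integrable function on an interval $[0,T]$ containing the radii $r$ and $r_0$, where

$$\omega(t)=\int_0^tL(u)\,du,\qquad \omega(r_0)=1,\qquad b=\int_0^{r_0}L(u)u\,du .$$

**Theorem 1.1.** *Let $r\ge r_0$. Suppose that $f$ has a continuous derivative in $\mathrm B(x_0,r)$ and that*

$$\|f'(x_0)^{-1}f'(x)-\mathrm I\|\le\omega(\rho(x)),\qquad x\in \mathrm B(x_0,r).\tag{1.1}$$

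*Then*

$$\mathrm B\big(f(x_0),\,b/\|f'(x_0)^{-1}\|\big)\subset f(\mathrm B(x_0,r_0)),\tag{1.2}$$

*and on the ball on the left $f$ has a differentiable inverse taking $f(x_0)$ to $x_0$. The constant $b$ cannot be increased.*

For $0<\beta\le b$, consider Wang's majorizing function

$$h(t)=\beta-t+\int_0^tL(u)(t-u)\,du .$$

Its derivative $h'=\omega-1$ is strictly increasing and vanishes at $r_0$. Also $h(0)=\beta$ and $h(r_0)=\beta-b$. Hence $h$ has exactly one zero $r_1$ in $(0,r_0]$, and $r_1<r_0$ if $\beta<b$.

Since $h(t)=-\int_t^{r_1}h'(u)\,du$, the Newton map of $h$ is

$$\nu(t):=t-\frac{h(t)}{h'(t)}=\int_0^{r_1}\min\Big\{1,\frac{h'(u)}{h'(t)}\Big\}\,du,\qquad 0\le t<r_1 .\tag{1.3}$$

This formula shows that $\nu$ is nondecreasing and that $t<\nu(t)<r_1$.

The following lemma gives the existence statements of both theorems.

**Lemma 1.2.** *Let $0<\beta\le b$. Let $F:\overline{\mathrm B(x_0,r_1)}\to\mathbf X$ be continuous, with a continuous derivative in the open ball, and let $\|F(x_0)\|\le\beta$. Suppose that $A(x)$, $x\in\mathrm B(x_0,r_1)$, are bounded linear operators on $\mathbf X$ such that*

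$$\|A(x)-\mathrm I\|+\|F'(x')-A(x)\|\le\omega\big(\rho(x)+\|x'-x\|\big)\tag{1.4}$$

*whenever $\rho(x)+\|x'-x\|<r_1$. Then the iteration $x_{n+1}=x_n-A(x_n)^{-1}F(x_n)$ is defined for all $n$, and the lengths $s_n=\sum_{k<n}\|x_{k+1}-x_k\|$ satisfy*

$$\|F(x_n)\|\le h(s_n),\qquad s_{n+1}\le\nu(s_n)<r_1 .\tag{1.5}$$

*The iterates converge to a zero of $F$ in $\overline{\mathrm B(x_0,r_1)}$.*

*Proof.* Suppose that $s:=s_n<r_1$ and $\|F(x_n)\|\le h(s)$, as is true for $n=0$. Put $A=A(x_n)$ and $\kappa=\|A-\mathrm I\|$. Since $\rho(x_n)\le s$, condition (1.4) gives $\kappa\le\omega(s)<1$. So $A$ is invertible, and the length $d$ of the step $v=-A^{-1}F(x_n)$ satisfies

$$(1-\kappa)d\le\|Av\|\le h(s).\tag{1.6}$$

As $1-\kappa\ge-h'(s)$, it follows that $s+d\le\nu(s)<r_1$. We may therefore apply (1.4) in

$$F(x_{n+1})=\int_0^1\big(F'(x_n+\tau v)-A\big)v\,d\tau .$$

Together with (1.6), this gives

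$$\|F(x_{n+1})\|\le\int_s^{s+d}(\omega(u)-\kappa)\,du=h(s+d)-h(s)+(1-\kappa)d\le h(s+d),\tag{1.7}$$

which completes the induction.

The polygon has length at most $r_1$, so $\{x_n\}$ converges in the closed ball. The limit is a zero because $\|F(x_n)\|=\|Av\|\le2\|x_{n+1}-x_n\|\to0$. □

*Proof of Theorem 1.1.* Given $y$ in the ball on the left of (1.2), choose $\beta$ with
$$\|f'(x_0)^{-1}\|\,\|y-f(x_0)\|<\beta<b .$$
Then $r_1<r_0$. By (1.1), the lemma applies to $F=f'(x_0)^{-1}(f-y)$ with $A(x)=\mathrm I$. Thus $y=f(x)$ for some $x\in\overline{\mathrm B(x_0,r_1)}$, which proves (1.2). The same $\beta$ serves for all $y'$ near $y$.

For $t<r_0$ and $z,z'\in\overline{\mathrm B(x_0,t)}$, integrating (1.1) along the segment gives

$$(1-\omega(t))\|z'-z\|\le\|f'(x_0)^{-1}(f(z')-f(z))\| .$$

So $f$ is injective in $\mathrm B(x_0,r_0)$, and, taking $t=r_1$, its inverse is Lipschitz near $y$. If $x'$ is the preimage of $y'$, we therefore have
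$$y'-y=f'(x)(x'-x)+o(\|y'-y\|).$$
By (1.1), $f'(x)$ is invertible. Hence the inverse function has derivative $f'(x)^{-1}$ at $y$.

For sharpness, take $\mathbf X=\mathbf Y=\mathbf R$, $x_0=0$ and

$$g(x)=\begin{cases}\beta-x,&-r\le x\le0,\\ h(x),&0\le x\le r.\end{cases}\tag{1.8}$$

This function satisfies (1.1) and has $g'(0)=-1$. It takes no value below $h(r_0)=g(0)-b$. □

## 2. Discussion of earlier proofs

The proofs in [1] follow Kantorovich's majorant method [2]. A scalar sequence is fixed in advance, and each step of the iteration is compared with the corresponding scalar step. Two such sequences are used for the inverse function theorem. A third is used for Newton's method, where four inequalities are proved in one induction [1, Proposition 3.2].

The shortest treatments known to us, by Ferreira and Svaiter [3], [4] and by Lecerf and Saadé [5], retain this comparison. The former is the closest to ours, and the idea of bounding the residual by a value of $h$ is taken from it and from [1]. Ferreira and Svaiter show that a Newton step maps

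$$K(t)=\{x:\ \rho(x)\le t,\ \|f'(x_0)^{-1}f(x)\|\le h(t)\}$$

into $K(\nu(t))$. This requires a lemma transferring the Taylor remainder from the actual step to the scalar step. That lemma uses the monotonicity of $L$, that is, the convexity of $h'$; see [6, Lemmas 3.2 and 3.3].

In Lemma 1.2 the scalar advances by the actual length of the step. The same quantity $(1-\kappa)d$ occurs in (1.6) and (1.7), so what is lost in inverting $A$ is regained in the remainder. The convergence proof thus dispenses with the majorizing sequence, the transfer lemma and the monotonicity of $L$. The inverse function theorem needs no separate existence argument.

Several related ideas are old. Iterations with a general operator $A(x)$ were studied by Dennis [7]. The telescoping in (1.7) is akin to the first integrals of majorizing difference equations in [8, §12.5]. Bounding the length of an orbit by the decrease of a function is familiar from Caristi's theorem [9]. For local convergence, where a zero is given in advance, Ferreira [10] removed the convexity of $h'$. We have not found the proof by (1.5) in the literature.

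## 3. Convergence and error bounds for Newton's method

Now let $f$ have a continuous derivative in $\overline{\mathrm B(x_0,r)}$. Assume Wang's center Lipschitz condition in the inscribed sphere:

$$\|f'(x_0)^{-1}(f'(x')-f'(x))\|\le\omega\big(\rho(x)+\|x'-x\|\big)-\omega(\rho(x))\tag{3.1}$$

whenever $\rho(x)+\|x'-x\|\le r$. Put $F=f'(x_0)^{-1}f$ and $\beta=\|F(x_0)\|$. The maps $F$ and $f$ have the same zeros and the same Newton iterates. If $\beta=0$, the iteration stays at the solution $x_0$, so we assume $\beta>0$.

**Theorem 3.1.** *Suppose that (3.1) holds, $0<\beta\le b$ and $r\ge r_1$.*

(a) *The iteration (0.1) is defined for all $n$ and converges to a solution $x^*$ of (0.2), with*

$$x^*\in\overline{\mathrm B(x_1,r_1-\beta)}\subset\overline{\mathrm B(x_0,r_1)}.\tag{3.2}$$

(b) *If $L$ is nondecreasing on $[0,r]$, then for all $n\ge n_0\ge0$,*

$$\|x^*-x_n\|\le(r_1-t_n)\left(\frac{\|x^*-x_{n_0}\|}{r_1-t_{n_0}}\right)^{2^{n-n_0}}\tag{3.3}$$

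*and*

$$\frac{2\|x_{n+1}-x_n\|}{1+\sqrt{1+4Q_n(t_{n+1}-t_n)}}\le\|x^*-x_n\|\le(r_1-t_n)\left(\frac{\|x_{n_0+1}-x_{n_0}\|}{t_{n_0+1}-t_{n_0}}\right)^{2^{n-n_0}},\tag{3.4}$$

*where*

$$t_0=0,\qquad t_{n+1}=\nu(t_n),\qquad Q_n=\frac{r_1-t_{n+1}}{(r_1-t_n)^2}.\tag{3.5}$$

(c) *These bounds are best possible in the following sense. For every nondecreasing $L$ and every $\beta\in(0,b]$, one function attains all the upper bounds. For constant $L$, every $\beta\in(0,b]$ and each $n$, some function with $x_n\ne x^*$ attains the lower bound.*

In [1], $L$ is assumed nondecreasing in (a) as well. Here only part (b) uses the next estimate.

**Proposition 3.2.** *Suppose that (3.1) holds with $L$ nondecreasing on $[0,r]$. If $\rho(x)\le t<t'\le r$ and $\rho(x)+\|x'-x\|\le t'$, then*

$$\|F(x')-F(x)-F'(x)(x'-x)\|\le\left(\frac{\|x'-x\|}{t'-t}\right)^2\big(h(t')-h(t)-h'(t)(t'-t)\big).$$

*Proof.* Put $\rho=\rho(x)$ and $d=\|x'-x\|$. By (3.1), the left side is at most

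$$\int_0^d\big(\omega(\rho+u)-\omega(\rho)\big)\,du=d^2\int_0^1(1-\tau)L(\rho+\tau d)\,d\tau .$$

By Taylor's formula, the right side equals $d^2\int_0^1(1-\tau)L(t+\tau(t'-t))\,d\tau$. The inequality $\rho+\tau d\le t+\tau(t'-t)$ holds at $\tau=0$ and $\tau=1$, hence on $[0,1]$. □

*Proof of Theorem 3.1.* (a) Add the inequalities (3.1) for the pairs $(x_0,x)$ and $(x,x')$. The sum is (1.4) with $A(x)=F'(x)$, so Lemma 1.2 gives convergence to a solution. The polygon has length at most $r_1$ and its first side has length $\beta$, which gives (3.2).

(b) Write $d_n=\|x_{n+1}-x_n\|$ and $e_n=\|x^*-x_n\|$, and set

$$a_n=\frac{e_n}{r_1-t_n},\qquad c_n=\frac{d_n}{t_{n+1}-t_n}.$$

Since $\nu$ is nondecreasing, (1.5) gives $s_n\le t_n$. Measuring along the polygon, we obtain

$$\rho(x_n)\le t_n,\qquad \rho(x_n)+d_n\le t_{n+1},\qquad \rho(x_n)+e_n\le r_1 .$$

Thus Proposition 3.2 applies with $(x,t)=(x_n,t_n)$ in two ways.

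- For $(x',t')=(x^*,r_1)$, the remainders of $F$ and $h$ are $F'(x_n)(x_{n+1}-x^*)$ and $|h'(t_n)|(r_1-t_{n+1})$.
- For $(x',t')=(x_{n+1},t_{n+1})$, they are $F(x_{n+1})=F'(x_{n+1})(x_{n+1}-x_{n+2})$ and $h(t_{n+1})=|h'(t_{n+1})|(t_{n+2}-t_{n+1})$.

Since $\|F'(x_k)-\mathrm I\|\le\omega(t_k)$, we have $\|F'(x_k)v\|\ge|h'(t_k)|\,\|v\|$ for all $k$ and $v$. The factors $|h'|$ cancel, leaving

$$a_{n+1}\le a_n^2,\qquad c_{n+1}\le c_n^2 .\tag{3.6}$$

Iterating the first inequality gives (3.3).

Since $c_0=1$, the second inequality shows that $\{c_n\}$ is nonincreasing. Hence

$$e_n\le\sum_{k\ge n}c_k(t_{k+1}-t_k)\le c_n(r_1-t_n)\le c_{n_0}^{\,2^{n-n_0}}(r_1-t_n),$$

which is the upper bound in (3.4).

For the lower bound we argue as Gragg and Tapia [11] do. By (3.6), $d_n\le e_n+e_{n+1}\le e_n+Q_ne_n^2$. Solving for $e_n$ gives

$$e_n\ge\frac{2d_n}{1+\sqrt{1+4Q_nd_n}} .$$

Since $c_n\le1$, we may replace $d_n$ under the root by $t_{n+1}-t_n$.

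(c) Take the function $g$ of (1.8), and extend $L$ by zero to the negative axis, so that it remains nondecreasing. Then $|g'(x')-g'(x)|$ is the integral of $L$ over an interval of length $|x'-x|$ whose left endpoint is at most $|x|$. Hence $g$ satisfies (3.1). Its Newton iterates are $x_n=t_n$, and by (a) they converge to $r_1$. So $a_n=c_n=1$, and all the upper bounds are equalities.

Now let $L$ be constant, fix $n$, and take $x_0=0$ and

$$f(x)=\beta-x+\tfrac12Lx^2-L\big(\max\{x-t_n,0\}\big)^2,\qquad x\in\mathbf R .$$

The derivative is $L$-Lipschitz, so (3.1) holds. We have $x_k=t_k$ for $k\le n+1$. Since $f>0$ on $(-\infty,t_n]$, the limit is $x^*=t_n+e_n$ with $e_n>0$, and

$$h(t_n)+h'(t_n)e_n-\tfrac12Le_n^2=0 .$$

Here $Q_n=L/(2|h'(t_n)|)$. So $d_n=t_{n+1}-t_n=e_n+Q_ne_n^2$, and the lower bound is an equality. □

*Remark 1.* The bounds in (b) are stated in terms of $t_n$, so a comparison with that sequence remains, and the saving is smaller than in (a). The recurrences (3.6) and the summation are Wang's. Proposition 3.2 is a form of the remainder estimate in [1], [3] and [6]. The differences are that it now stands outside the induction, and that a comparison of integrands replaces the three-term identity used in [1].

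*Remark 2.* The phrase "best possible" is not defined in [1]. For the lower bound it cannot mean optimality for each fixed $L$. Indeed, if $e_n\le d_n$, Proposition 3.2 also applies with $(x',t')=(x^*,t_{n+1})$. For strictly increasing $L$, this replaces $Q_n$ by a smaller constant. If $e_n>d_n$, the lower bound holds with any nonnegative constant.

## 4. Premises of Kantorovich and Smale type

For constant $L$ we have $h(t)=\beta-t+\frac12Lt^2$ and $b=1/(2L)$. Theorem 3.1 then gives Kantorovich's criterion $L\beta\le\frac12$ [2].

For $L(u)=2\gamma/(1-\gamma u)^3$, with $\gamma>0$ and $T<1/\gamma$, we have

$$h(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},\qquad b=\frac{3-2\sqrt2}{\gamma}.$$

Under (3.1) with this $L$, the criterion becomes $\beta\gamma\le3-2\sqrt2$. This is the constant obtained by Wang and Han [12] in Smale's theory of point estimates [13].
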